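# How many denoised 1-NN votes match k-NN? Three classes are harder than two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subNN rule of Xue and Kpotufe relabels $I$ random subsamples with $k$-NN predictions and lets their 1-NN classifiers vote. We determine its optimally tuned worst-case error, up to logarithms and as a function of $n$ and $I$, on smooth problems in $\mathbb R^d$, $d\ge3$, where $k$-NN has rate $n^{-4/(d+4)}$. One subsample attains this rate exactly when $d\le4$. With two classes, $n^{1/9}$ subsamples suffice in every dimension. With three or more classes and $d\ge9$, the required number jumps to $n^{4/(d+4)}$, and denoising must essentially be switched off. Averaging the $k$-NN class frequencies instead of counting votes removes the jump.

## 1 INTRODUCTION

A 1-NN search is cheap, and a $k$-NN prediction is accurate. Xue and Kpotufe (2018) combine the two. Their *subNN* rule gives each of $I$ machines a random subsample of size $m$, whose labels are *denoised*, that is, replaced by $k$-NN predictions from all $n$ examples. At a query, each machine reports the label of its nearest point, and the most frequent label wins. For regression functions of Hölder smoothness at most one, they show that subNN has the rate of $k$-NN. Neither the number of machines nor the number of classes affects the exponent.

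However, $k$-NN benefits from a second derivative, and its rate then improves to $n^{-4/(d+4)}$. We ask how many machines subNN needs to keep up. The answer depends on whether there are two classes or three.

Two sources of error survive even perfect denoising. First, each voting point lies about $m^{-1/d}$ from the query, in a random direction. Many votes average this displacement out, provided that they come from distinct points. Second, where three decision regions meet, the vote favors the region with the widest angle. The junction then moves by order $m^{-1/d}$, however many machines vote. In high dimension, the only way for subNN to make this second error small enough is to leave the labels noisy.

### Detailed Results And Related Work

Up to logarithmic factors, the following numbers of subsamples are necessary and sufficient for the rate $n^{-4/(d+4)}$.

| Dimension | Two classes | Three or more classes |
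|---|---|---|
| $d=3,4$ | $1$ | $1$ |
| $5\le d\le8$ | $n^{\frac{2(d-4)}{(d-2)(d+4)}}$ | $n^{\frac{2(d-4)}{(d-2)(d+4)}}$ |
| $d\ge9$ | $n^{\frac{2(d-4)}{(d-2)(d+4)}}$ | $n^{\frac4{d+4}}$ |

The two-class exponent peaks at $1/9$, for $d=8$. The last entry is the number of neighbors used by $k$-NN itself. The table follows from a formula for the error at every $I\le n$. The lower bounds hold at one fixed distribution, for all $k$ and $m$.

In our setting, the bound of Xue and Kpotufe has order $n^{-2/(d+2)}+m^{-2/d}$ for every $I$. Qiao et al. (2019) distribute the denoising step and obtain the same subsampling term, again independent of $I$. Related single-machine prototype rules are analyzed under first-order smoothness by Györfi and Weiss (2021), Kerem and Weiss (2023), and Bettinger et al. (2026). Ryu and Kim (2022) study votes of 1-NN rules without denoising.

Our smooth model follows Hall et al. (2008) and Samworth (2012), who treat two classes. The latter covers infinitely bagged 1-NN with the original labels. Duan et al. (2018) show, also for two classes, that voting over a suitable number of disjoint splits costs only a constant factor.

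Both mechanisms above have relatives elsewhere. Averaging random partitions removes first-order bias in random forests (Arlot and Genuer, 2014; Mourtada et al., 2020). Smoothing the indicators of several regions and selecting the largest is one step of the scheme of Merriman, Bence and Osher (1994), which is known to drive triple junctions toward equal angles (see Esedoğlu and Otto, 2015). We borrow this geometric picture. Our contribution is its statistical cost, which changes the exponent of the rate and which we determine after optimizing over the amount of denoising.

**Paper outline.** Section 2 fixes the model and Section 3 states the results. Section 4 gives the analysis, with some proofs in the appendix.

## 2 PRELIMINARIES

### 2.1 Distributional Assumptions

We observe $n$ i.i.d. pairs $(X_i,Y_i)$ in $\mathbb R^d\times[L]$, where $d\ge3$ and $X$ has a density $p$. Write $\mathbf X=(X_i)_{i\le n}$ and $\eta_l(x)=\mathbb P(Y=l\mid X=x)$. Let $h^*$ be a Bayes classifier and $\eta_{(1)}\ge\eta_{(2)}\ge\cdots$ the sorted coordinates of $\eta$. Set
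$$\Delta_l=\eta_{(1)}-\eta_l,\qquad \Delta=\eta_{(1)}-\eta_{(2)},\qquad \Gamma=\eta_{(1)}-\eta_{(3)},$$
with $\Gamma\equiv1$ if $L=2$.

As in Samworth (2012), we measure error on a region $\mathcal R$ away from the edge of the support, since at the edge $k$-NN itself has first-order bias. The excess error, averaged over all randomness, is
$$\mathcal E(h)=\mathbb E\big[\Delta_{h(X)}(X)\,\mathbf 1\{X\in\mathcal R\}\big].$$

**Assumption 1 (Smoothness).** On $B(x,1)$, for every $x\in\mathcal R$, the density satisfies $1/A\le p\le A$ and is $A$-Lipschitz, and each $\nabla\eta_l$ is bounded by $A$ and is $A$-Lipschitz.

**Assumption 2 (Margin).** For all $t,t'>0$,
$$\mathbb P\big(X\in\mathcal R,\ \Delta(X)\le t,\ \Gamma(X)\le t'\big)\le A\,t\,t'.$$

Taking $t'=1$ gives Tsybakov's condition with exponent one. The assumption describes the generic geometry, in which two classes meet transversally in codimension one, and three in codimension two.

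Let $\mathcal P$ be the class of pairs (distribution, region) satisfying both assumptions. We fix $A$ large enough, in terms of $d$, to include the example of Section 4.3.

### 2.2 Classification Procedure

**Definition 1 (Denoising).** Let $\hat\eta(x)$ be the vector of label frequencies among the $k$ data points nearest to $x$. A data point counts as one of its own neighbors. The denoised label $\hat Y_i$ is a maximizer of $\hat\eta(X_i)$.

**Definition 2 (subNN).** Draw independent uniform $m$-subsets $S_1,\dots,S_I$ of $[n]$. At a query $x$, the *voter* $y_j$ is the nearest point with index in $S_j$. The subNN prediction $\bar h(x)$ is the most frequent denoised label among $y_1,\dots,y_I$. The *soft* prediction $\bar h_{\rm soft}(x)$ maximizes $\sum_j\hat\eta(y_j)$.

All ties between labels are broken uniformly and independently.

Throughout, $k,m,I\in[n]$ and $n$ is sufficiently large. Constants $c,C>0$ may depend on $d,L,A$. We write $a\lesssim b$, or $a=\tilde O(b)$, if $|a|\le Cb\log^Cn$, and $a\approx b$ if this holds in both directions. The symbol $\asymp$ hides constants only. A quantity is *negligible* if it is $O(n^{-j})$ for every $j$.

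## 3 OVERVIEW OF RESULTS

**Theorem 1.** For every $I\in[n]$,
$$\min_{k,m}\ \sup_{\mathcal P}\ \mathcal E(\bar h)\ \approx\ n^{-\frac4{d+4}}+n^{-\frac2d}I^{-\frac{d-2}d}+\mathbf 1\{L\ge3\}\min\Big\{n^{-\frac3{d+1}},\ (n^8I^d)^{-\frac1{3d+8}}\Big\}.$$

The first term is the $k$-NN rate. The second comes from the positions of the voters, and the third from junctions.

For $L\ge3$ and $d\ge9$, the error decreases until $I=n^{1/(d+1)}$. It then stays at $n^{-3/(d+1)}$ until $I=n^{(d+16)/(d(d+1))}$, and reaches the $k$-NN rate only at $I=n^{4/(d+4)}$. For $d=9$, these three exponents of $I$ are $1/10$, $5/18$ and $4/13$.

The lower bound persists when $k$ and $m$ are tuned with knowledge of the distribution.

**Theorem 2.** There is a member of $\mathcal P$, depending only on $d$ and $L$, at which all $k,m,I\in[n]$ satisfy
$$\mathcal E(\bar h)\gtrsim\frac1{k+n/m}+\frac1{kI}+\Big(\frac kn\Big)^{4/d}+m^{-4/d}+m^{-2/d}\Big(\frac mn+\frac1I\Big)+\mathbf 1\{L\ge3\}\min\big\{m^{-3/d},\sqrt k\,m^{-4/d}\big\}.\tag{1}$$
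If $L\ge3$ and $d\ge9$, then at this distribution $\mathcal E(\bar h)\lesssim n^{-4/(d+4)}$ forces $k\lesssim1$.

When the second term of Theorem 1 dominates, (1) also forces $m/n\approx1/I$, so larger subsamples can be less accurate. This is consistent with Table 2 of Xue and Kpotufe. There, with $I=10$, the ratio $0.1$ beats $0.75$ on four of six datasets (two of them regression tasks), although their bound improves with $m$.

Finally, the junction term can be avoided with the same 1-NN searches.

**Theorem 3.** For every $L$ and $I\in[n]$, there are $k,m$ such that
$$\sup_{\mathcal P}\mathcal E(\bar h_{\rm soft})\lesssim n^{-\frac4{d+4}}+n^{-\frac2d}I^{-\frac{d-2}d}.$$

## 4 ANALYSIS OVERVIEW

We prove two upper bounds, one for heavy and one for light denoising. We then show that each term of (1) is unavoidable. Put
$$q=\frac mn,\quad \rho=m^{-1/d},\quad r=\Big(\frac kn\Big)^{1/d},\quad \sigma=k^{-1/2},$$
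$$\rho_+=\rho\log n,\quad r_+=r\log n,\quad \phi=\sigma\log n+r_+^2.$$
For a fixed query $x$, let $y$ be the voter of one subsample $S$, and let $Z=y-x$. Given the data, the voters are i.i.d. with weights $W_i=\mathbb P(y=X_i\mid\mathbf X)\le q$.

### 4.1 Supporting Results

**Lemma 1 (Locality).** Let $x\in\mathcal R$ and $\rho_++r_+\le1/8$. Outside an event of negligible probability:

1. All voters, and all but negligible weight $W$, lie in $B(x,\rho_+)$. The ball $B(x,\rho_++r_+)$ contains $\lesssim k+1/q$ data points.
2. If $x'$ is $x$ or a data point in $B(x,1/2)$, its $k$ neighbors lie within $r_+$ of it, the ball $B(x',2r_+)$ contains $\lesssim k$ data points, and $\|\hat\eta(x')-\eta(x')\|_\infty\le C\phi$.
3. No class with $\Delta_l(x)>\omega:=C(\phi+\rho_+)$ receives a vote.

*Proof.* Balls of radius $\rho_+$ and $r_+$ have mass $\asymp m^{-1}\log^dn$ and $\asymp(k/n)\log^dn$. The statements about positions follow from Chernoff and union bounds, and the one about weights from Markov's inequality.

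Condition on $x'$ and on the distances of the other points from it. Their directions are then independent, and at distance $t\le r_+$ the direction has density $1+O(t)$ relative to the uniform law. By Taylor's formula, the $k$ neighboring labels are therefore independent with laws
$$\eta(x')+O(r_+^2).\tag{2}$$
Hoeffding's inequality gives the bound on $\hat\eta$. Part 3 follows since $\eta$ is Lipschitz. ∎

In particular, $k$-NN has excess error $\lesssim1/k+r^4$, which gives the rate $n^{-4/(d+4)}$.

**Lemma 2 (Voter positions).** For every bounded function $G$,
$$\operatorname{Var}\sum_iW_iG(X_i)\le q\,\mathbb EG(y)^2,\qquad \operatorname{Var}\frac1I\sum_jG(y_j)\le\Big(q+\frac1I\Big)\mathbb EG(y)^2.$$
Under the hypotheses of Lemma 1, the density of $Z$ is at least $c\rho^{-d}$ on $B(0,\rho)$, and every odd function $F$ satisfies
$$\big|\mathbb E[F(Z);\,|Z|\le\rho_+]\big|\le C\rho_+\sup_{|z|\le\rho_+}|F(z)|.\tag{3}$$

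*Proof.* The first sum is a U-statistic of order $m$, so its variance is at most $m/n$ times that of its kernel (Hoeffding, 1948). The second bound follows by conditioning on $\mathbf X$. The density of $Z$ is
$$m\,p(x+z)\big(1-P_X(B(x,|z|))\big)^{m-1}.\tag{4}$$
This gives the lower bound. Its values at $z$ and $-z$ have ratio $1+O(|z|)$, which gives (3). ∎

**Lemma 3 (Using the margin).** Let $\tau\ge1/n$. Suppose that $\mathbb P(h(x)=l)\le\tau^2/\Delta_l(x)^2$ for all $l$ and all $x$ in a subset of $\mathcal R\cap\{\Gamma\le t'\}$. Then that subset contributes $\lesssim t'\tau^2$ to $\mathcal E(h)$.

*Proof.* The expected loss at $x$ is at most $L\min(\tau,\tau^2/\Delta(x))$. The part of the subset with $\Delta\le2^j\tau$ has mass at most $A2^j\tau t'$. Sum over the $O(\log n)$ relevant values of $j\ge0$. ∎

We also use two elementary facts about voting. Let $N$ be the count vector of i.i.d. labels with law $\pi$, and let $F_a(N)$ be the probability that class $a$ wins given $N$. Exchanging $N_a$ and $N_b$ shows that, if $\pi_a\ge\pi_b$ and $\pi_a>0$,
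$$\mathbb EF_b(N)=\mathbb E\big[F_a(N)(\pi_b/\pi_a)^{N_a-N_b}\big]\le\mathbb EF_a(N).\tag{5}$$

Next, let $\psi_M(t)=\mathbb E\operatorname{sign}\Sigma_M$, where $\Sigma_M$ is a sum of $M$ independent signs with mean $t$, and $\operatorname{sign}0=0$. Direct calculation gives
$$\psi_{M+1}(t)-\psi_M(t)=t\,\mathbb P(\Sigma_M=0),\qquad \psi'_{2j+1}(t)=(2j+1)\binom{2j}j4^{-j}(1-t^2)^j.\tag{6}$$
Thus, for $M\ge1$, the function $\psi_M$ is odd and increasing, and $\psi_M(t)\asymp\min(1,t\sqrt M)$ on $[0,1]$.

### 4.2 SubNN Convergence

**Proposition 1 (Heavy denoising).** Let $T_0=1/k+r^4+\rho^4+\rho^2(q+1/I)$. Uniformly on $\mathcal P$,
$$\mathcal E(\bar h)\lesssim T_0+\mathbf 1\{L\ge3\}\rho^3,\qquad \mathcal E(\bar h_{\rm soft})\lesssim T_0.$$

*Proof.* We may assume $\rho_++r_+\le1/8$ and $\omega<1$, since otherwise $T_0\gtrsim1$. The set $\{\Gamma\le\omega\}$ is empty if $L=2$. In general, Lemma 1 and Assumption 2 bound its contribution by $C\omega^3\lesssim T_0+\rho^3$.

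If $\Gamma(x)>\omega$, only the best two classes at $x$, say 1 and 2 in this order, receive votes. By Lemma 3 it suffices to prove $\mathbb P(\bar h(x)=2)\lesssim T_0/\Delta^2$. This follows from Lemma 1 if $\Delta>\omega$, and is trivial if $\Delta\le C_1(\phi+\rho_+^2)$. For a large constant $C_1$, the remaining range has $\Delta\le C\rho_+$.

Let $e$ be a unit vector along $\nabla(\eta_1-\eta_2)(x)$, arbitrary if this gradient vanishes. Set $G(y)=1$ if $|Z|\le\rho_+$ and $e\cdot Z\ge-\Delta/(4A)$, and $G(y)=-1$ otherwise. A voter with $G=1$ has $\eta_1-\eta_2\ge\Delta/2-C\rho_+^2$, so it votes 1 by Lemma 1. By Lemma 2,
$$\mathbb EG(y)\ge c\min(1,\Delta/\rho)-C\rho_+\ge c'\Delta/\rho_+.$$
Chebyshev's inequality now gives $\mathbb P(\sum_jG(y_j)\le0)\le C(q+1/I)\rho_+^2/\Delta^2$, as required.

For the soft vote, let $\bar Z$ be the average of $(y_j-x)\mathbf 1\{|y_j-x|\le\rho_+\}$. On the event of Lemma 1,
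$$\frac1I\sum_j\hat\eta(y_j)-\eta(x)=\nabla\eta(x)\bar Z+O(\phi+\rho_+^2).$$
Lemma 2 gives $\mathbb E|\bar Z|^2\lesssim\rho^4+\rho^2(q+1/I)$. Apply Markov's inequality and Lemma 3. ∎

For small $k$ the denoised labels are unreliable, and we work with the moments of the vote instead. Fix $x\in\mathcal R$ and two classes $a,b$. Define
$$\xi_i=\mathbf 1\{\hat Y_i=a\}-\mathbf 1\{\hat Y_i=b\},\qquad V=\sum_iW_i\xi_i.$$
For $k$ independent labels with laws $\pi^1,\dots,\pi^k$, let $H(\pi^1,\dots,\pi^k)$ be the probability that $a$ wins minus the probability that $b$ wins. We write $H(\pi)$ when all the laws equal $\pi$. The next two lemmas are proved in the appendix.

**Lemma 4 (Moments of the vote).** Suppose $\rho_++r_+\le1/8$, $kq\le1$ and $k\rho^2\lesssim1$. Then $\operatorname{Var}V\lesssim kq$, and
$$\mathbb EV=\mathbb E\big[H(\pi^1,\dots,\pi^k);\,|Z|\le\rho_+\big]+\tilde O(kq)$$
for some random laws $\pi^j=\eta(y)+O(r_+^2)$. If $p$ is constant and $\eta$ is affine on $B(x,1)$, then $\pi^j=\eta(y)$.

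**Lemma 5 (Advantage of the best class).** Suppose
$$\log^4n\le k\le\min\{1/q,\ \rho^{-2}n^{-1/d^2}\}.\tag{7}$$
Let $a=h^*(x)$ and $\Delta_b(x)\le\omega$. Then
$$\mathbb EV\ge\frac{c\sqrt k\,\Delta_b(x)}{\log n}-\tilde O(\gamma),\qquad \gamma=\begin{cases}kq+k\rho^2,&\Gamma(x)\le\omega,\\ kq+\sqrt k\rho^2,&\Gamma(x)>\omega.\end{cases}$$

**Proposition 2 (Light denoising).** Under (7), uniformly on $\mathcal P$,
$$\mathcal E(\bar h)\lesssim q+\frac1{kI}+\sqrt k\rho^4.$$

*Proof.* By Lemma 1 we need only consider classes with $\Delta_b\le\omega$. The difference between the vote shares of $h^*(x)$ and $b$ has mean $\mathbb EV$ and variance at most $\operatorname{Var}V+1/I$. Lemmas 4 and 5 and Chebyshev's inequality give
$$\mathbb P(\bar h(x)=b)\lesssim\frac{kq+1/I+\gamma^2}{k\Delta_b^2}.$$
This bound is trivial when the error term of Lemma 5 exceeds half its main term.

On $\{\Gamma>\omega\}$, apply Lemma 3 with $t'=1$ and $\tau^2\approx q+1/(kI)+\rho^4$. On the complement, apply it with $t'=\omega\lesssim k^{-1/2}$ and $\tau^2\approx q+1/(kI)+k\rho^4$. ∎

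### 4.3 A Hard Distribution

Let $\epsilon=\epsilon(d)\le1/100$ be small, as specified in Appendix A.3. Put mass $1-\epsilon$ uniformly on $B_1=B(0,2)$, and mass $\epsilon$ uniformly on $B_2=B(x_0,2)$, where $|x_0|=10$. Let $\mathcal R=B(0,1)\cup B(x_0,1)$. Classes not mentioned below have probability zero.

On $B_1$, class 1 is best only in a thin cusp. Put $\nu(x)=(x_1^2+x_2^2)^{1/2}$ and $\zeta(t)=\epsilon e^{-1/t}\mathbf 1\{t>0\}$, and set
$$\eta_1+\eta_2=1,\qquad \eta_1-\eta_2=f:=\big(\zeta(x_3)^2-\nu(x)^2\big)/8.$$

On $B_2$, $\eta$ is affine in $z=x-x_0$. Let $\kappa=1/20$. If $L=2$, set $\eta=(\frac12+\kappa z_1,\frac12-\kappa z_1)$. If $L\ge3$, set
$$\eta=\pi\big(\kappa z_1,\kappa(z_1+z_2)\big),\qquad \pi(u,v)=\Big(\tfrac13+u-\tfrac v3,\ \tfrac13-u-\tfrac v3,\ \tfrac13+\tfrac{2v}3\Big).$$
These probabilities are at least $1/6$. For $L\ge3$, class 1 is best on the wedge $\{z_1>0,\ z_2<0\}$, and class 2 on the strictly wider wedge $\{z_1<0,\ z_2<-2z_1\}$.

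Assumption 1 is clear. On $B_1$ we have $\Gamma\ge1/2$, and each $(x_1,x_2)$-section of $\{|f|\le t\}$ has area $O(t)$. On $B_2$, the set $\{\Delta\le t\}$ lies within $O(t)$ of at most three hyperplanes containing $\{z_1=z_2=0\}$. For $L\ge3$, the set $\{\Gamma\le t'\}$ lies within $O(t')$ of that subspace. This verifies Assumption 2.

Put $K=k+1/q$ and $s=\max(r,\rho)$. The right side of (1) is comparable to the sum of
$$T_1=\frac1K+\frac1{kI},\quad T_2=s^4,\quad T_3=\rho^2q,\quad T_4=\frac{\rho^2}I,\quad T_5=\mathbf 1\{L\ge3\}\frac{\rho^4}{\max(\rho,\sigma)}.$$
We argue along sequences of parameters with $n\to\infty$. Write $a\ll b$ if $a/b=O(\log^{-j}n)$ for every $j$. If $a\ll b$ fails, then $a\gtrsim b$ along a subsequence.

**Proposition 3.** At this distribution, each conclusion below holds along a subsequence.

- (a) If $Ks^4\gg1$, then $\mathcal E(\bar h)\gtrsim T_2$.
- (b) If $s\ll1$, then $\mathcal E(\bar h)\gtrsim T_1$.
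- (c) If $s\ll1$ and $T_3\gg T_1+T_2$, then $\mathcal E(\bar h)\gtrsim T_3$.
- (d) If $s\ll1$ and $T_4\gg T_3$, then $\mathcal E(\bar h)\gtrsim T_4$.
- (e) If $s\ll1$ and $T_5\gg T_1+T_2+T_3$, then $\mathcal E(\bar h)\gtrsim T_5$.

Parts (a)–(d) are proved in the appendix. Part (e) is the one that needs three classes.

*Proof of (e).* Let $\ell=\max(\rho,\sigma)$ and $\tau=\rho^2/(\ell\log n)$. Consider queries in $B_2$ with
$$\frac\tau2\le z_1\le\tau,\qquad \frac{\ell}{2\log n}\le-z_2\le\frac{\ell}{\log n},\qquad |(z_3,\dots,z_d)|\le\frac12.$$
Their Bayes label is 1, and an error costs at least $c\tau$. Their mass is $\gtrsim\tau\ell$, and $\tau^2\ell\gtrsim T_5$.

Take $V$ for the classes $(1,2)$. By (5), given data with $V<0$, class 1 wins with probability at most $1/2$. So it suffices to show that $\mathbb P(V<0)\to1$ uniformly over these queries.

Let $\lambda=\rho\sqrt k$. The hypotheses give $k\to\infty$, $q\to0$ and $r^2\ll\rho$. If $\lambda\lesssim1$, then $kT_5\le\rho\lambda^2\lesssim1$, so $KT_5\gg1$ implies $q\ll T_5$. Since also $kT_5\le\lambda^4$,
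$$\lambda\lesssim1\quad\Longrightarrow\quad kq\ll\min(1,\lambda^4).\tag{8}$$
We discard the negligible event $|Z|>\rho_+$. By (4), $Z/\rho$ is then rotation invariant, has bounded moments, and converges in law to a vector with a positive density. Passing to a subsequence leaves two cases.

*Case 1: $\lambda\to\infty$.* We claim that $\hat\eta(y)-\eta(y)=o_P(\rho)$. If $\lambda\gg1$, this follows from $\phi\ll\rho$. Otherwise we may assume $\lambda\lesssim1$, and (8) gives $r_+\ll\rho$. Given the positions and $S$, each coordinate of $\hat\eta(y)$ has bias $O(r_+)$ and standard deviation at most $\sigma=o(\rho)$. This proves the claim.

Since $z_1,z_2=o(\rho)$, the vote equals $h^*(y)$ with probability tending to one. Hence
$$V=\sum_iW_iG(X_i)+o_P(1),\qquad G=\mathbf 1\{h^*=1\}-\mathbf 1\{h^*=2\}.$$
The mean of the sum tends to a negative constant, because the wedge of class 2 is wider. Its variance is at most $q\to0$.

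*Case 2: $\lambda\to\lambda_0<\infty$.* Define the polynomial $H_k(u,v)=H(\pi(\sigma u,\sigma v))$, which is odd in $u$. Under the law $\pi(\sigma u,\sigma v)$, the statistics
$$\frac{N_1-N_2}{2\sqrt k},\qquad \frac{N_3-(N_1+N_2)/2}{\sqrt k}$$
converge to independent variables $D\sim\mathcal N(u,1/6)$ and $D'\sim\mathcal N(v,1/2)$. Therefore $H_k$ converges pointwise to
$$H_\infty(u,v)=\mathbb E\big[\operatorname{sign}(D)\mathbf 1\{|D|>D'\}\big].$$
If $g_1,g_2$ are the two centered Gaussian densities, then
$$\partial_vH_\infty(u,v)=-\int_0^\infty\big[g_1(t-u)-g_1(t+u)\big]g_2(t-v)\,dt<0\quad(u>0),\tag{9}$$
$$\partial_u\partial_vH_\infty(0,0)=2\int_0^\infty g_1'(t)g_2(t)\,dt<0.\tag{10}$$

The derivatives converge too. Take a real point whose law $\pi$ has all three entries at least $1/6$. A bounded complex change in $(u,v)$ changes $\pi$ by a zero-sum vector $\delta=O(\sigma)$. By Cauchy–Schwarz, the new value of $|H_k|$ is at most $(1+\sum_l|\delta_l|^2/\pi_l)^{k/2}\le C$. Cauchy's estimates thus bound the derivatives of order at most three at all such real points, uniformly in $k$. By Arzelà–Ascoli, those of order at most two converge locally uniformly.

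Put $U=\kappa\sqrt kZ_1$ and $U'=\kappa\sqrt k(z_1+z_2+Z_2)$. We have $\sqrt kz_1=o(\lambda^2)$ and $\sqrt kz_2=o(1)$. Lemma 4 and (8) give $\mathbb EV=\mathbb EH_k(U,U'+U)+o(\lambda^2)$. Averaging over the sign of $Z_1$,
$$\mathbb EV=\tfrac12\mathbb E\big[H_k(|U|,U'+|U|)-H_k(|U|,U'-|U|)\big]+o(\lambda^2).$$
Since $H_k(0,\cdot)=0$, the bracket is the integral of $\partial_u\partial_vH_k$ over a rectangle of area $2U^2$. After division by $\lambda^2$ it is therefore uniformly integrable. It follows that $\mathbb EV/\lambda^2$ has a strictly negative limit, by (9) if $\lambda_0>0$ and by (10) if $\lambda_0=0$. Finally $\operatorname{Var}V\lesssim kq\ll\lambda^4$, so $\mathbb P(V<0)\to1$. ∎

### 4.4 Proof Of The Theorems

*Proof of (1).* Let $T=T_1+\dots+T_5$. If (1) fails, there is a sequence with $\mathcal E(\bar h)\ll T$. If $s\gtrsim1$ along a subsequence, then $K\ge ns^d$, and Proposition 3(a) gives $\mathcal E(\bar h)\gtrsim1$, a contradiction. So $s\ll1$.

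Take the first $j$ for which $T_j\ll T$ fails, and a subsequence with $T_j\gtrsim T$. All earlier terms are $\ll T_j$. Proposition 3 then gives $\mathcal E(\bar h)\gtrsim T$ along a further subsequence, again a contradiction. ∎

*Lower bound in Theorem 1, and the rest of Theorem 2.* Put $E_*=n^{-4/(d+4)}$. A sum of positive terms is at least any weighted geometric mean of them, so
$$\frac1K+\Big(\frac Kn\Big)^{4/d}\ge E_*,\qquad \rho^2\Big(q+\frac1I\Big)\ge n^{-\frac2d}I^{-\frac{d-2}d},\qquad \rho^3+\rho^2q\ge n^{-\frac3{d+1}}.$$
This gives the first two terms of Theorem 1.

Now let $L\ge3$. If $k\ge\rho^{-2}$, the last inequality gives $T\gtrsim n^{-3/(d+1)}$. If $1/q\le k<\rho^{-2}$, then $T\gtrsim1/k\ge n^{-2/d}\ge n^{-3/(d+1)}$. In the remaining case, $T\gtrsim q+1/(kI)+\sqrt k\rho^4$, whence
$$T^{3d+8}\gtrsim q^8(kI)^{-d}(\sqrt k\rho^4)^{2d}=n^{-8}I^{-d}.$$
This gives the third term.

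If $d\ge9$, then $n^{-3/(d+1)}\gg E_*$, so $T\lesssim E_*$ is possible only in the remaining case. There $q\lesssim E_*$ implies $\rho^4\gtrsim E_*$, and $\sqrt k\rho^4\lesssim E_*$ forces $k\lesssim1$. ∎

*Upper bounds in Theorems 1 and 3.* Take $k=\lceil1/E_*\rceil$ and $m=\lceil n/J\rceil$, where $1\le J\le\min(I,1/E_*)$. Then $T_0\lesssim E_*+n^{-2/d}J^{-(d-2)/d}$. With $J=\min(I,1/E_*)$, Proposition 1 proves Theorem 3 and the case $L=2$.

For $L\ge3$, take $J=\min(I,n^{1/(d+1)})$. This gives the bound of Theorem 1 with third term $n^{-3/(d+1)}$, which suffices unless
$$E:=\max\big\{E_*,\,(n^8I^d)^{-1/(3d+8)}\big\}<n^{-3/(d+1)}.$$
In that case take $m=\lceil nE\rceil$ and $k=\lceil E^2m^{8/d}\log^4n\rceil$. Since $E\ge E_*$, we have $k\ge\log^4n$. The upper bound on $E$ gives
$$k\rho^2\lesssim n^{-\frac{12}{d(d+1)}},\qquad kq\lesssim n^{-\frac{d+16}{d(d+1)}},$$
so (7) holds. Each of $q$, $1/(kI)$ and $\sqrt k\rho^4$ is $\lesssim E$, and Proposition 2 finishes the proof. ∎

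**Conclusion.** On smooth problems, the number of machines and the number of classes both enter the exponent of subNN's error. Storing class frequencies and using a subsampling ratio of order $1/I$ recovers the $k$-NN rate with at most $\lceil n^{1/9}\rceil$ machines. We have not optimized the logarithmic factors or treated distributions on lower-dimensional sets.

## A REMAINING PROOFS

### A.1 Proof Of Lemma 4

Note that $kq\le1$ means $r\le\rho$. Since $|V|\le1$, we may ignore the negligible events and weights of Lemma 1.

*Mean.* The quantity $\mathbb EV$ is the mean of $\xi$ at one voter $y$. Given $y$, the other points of $S$ are i.i.d. from $P_X$ conditioned to avoid $B(x,|Z|)$. One of them lies within $r_+$ of $y$ with probability at most $Cmr_+^d\lesssim kq$. Otherwise the neighbors of $y$ are itself and $k-1$ points outside $S$.

Condition on $S$, on its points, and on the distances from $y$ to the remaining points. As in (2), the neighboring labels are independent with laws $\eta(y)+O(r_+^2)$. The error vanishes when $p$ is constant and $\eta$ is affine.

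*Variance.* Given $\mathbf X$, the variables $\xi_i$ and $\xi_j$ are independent unless their neighborhoods overlap. Since $W_j\le q$, Lemma 1 gives
$$\operatorname{Var}(V\mid\mathbf X)\lesssim kq.\tag{11}$$

It remains to bound the variance of $\mathbb E[V\mid\mathbf X]$, which is an average over subsets $S$. Replace $X_i$ by an independent copy $X_i'$. The change is negligible unless one of these two points lies in $B(x,\rho_++r_+)$, which has probability $\lesssim1/m$.

On that event, the subsets containing $i$ contribute a change of at most $2q$. For every other subset, the voter is unchanged. Its neighborhood changes only if it lies within $r_+$ of $X_i$ or $X_i'$, and such voters have total weight $\lesssim kq$. The change exchanges one neighbor for another, both within $r_+$ of the voter, so it alters the law of one label by $O(r_+)$. The Efron–Stein inequality gives
$$\operatorname{Var}\mathbb E[V\mid\mathbf X]\lesssim\frac nm(q+kqr)^2=q(1+kr)^2\lesssim kq,$$
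because $kr^2\le k\rho^2\lesssim1$. ∎

### A.2 Proof Of Lemma 5

Let $\pi=\eta(x)$. Condition (7) gives $k\rho_+^2\to0$, $r\le\rho$ and $\omega\le C\sigma\log n\to0$. In particular $\pi_a,\pi_b\ge1/(2L)$. Throughout, we restrict to $|Z|\le\rho_+$.

*Step 1: the advantage at $x$.* By (5), $\mathbb EF_a(N)\ge1/L$. By the Berry–Esseen theorem, $\mathbb P(|N_a-N_b|\le c\sqrt k)\le1/(2L)$ for a small $c$. Using (5) again,
$$H(\pi)\ge\frac1{2L}\Big(1-(\pi_b/\pi_a)^{c\sqrt k}\Big)\ge c'\min(1,\sqrt k\Delta_b)\ge\frac{c''\sqrt k\Delta_b}{\log n}.$$

*Step 2: a bound valid everywhere.* Let $\delta=\nabla\eta(x)Z$, whose coordinates sum to zero. Extend $H$ multilinearly to signed vectors. The laws in Lemma 4 equal $\pi+\delta+O(\rho_+^2)$, so $\|\pi+\delta\|_1^k\le C$. Replacing these laws one at a time by $\pi+\delta$ changes $H$ by $O(k\rho_+^2)$.

Taylor's formula and $\eta_l(x-\nabla\eta_l(x)/A)\ge0$ give Glaeser's inequality, $|\nabla\eta_l(x)|^2\le2A\pi_l$. Hence $\delta_l=0$ when $\pi_l=0$, and
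$$\chi^2:=\sum_{l:\,\pi_l>0}\delta_l^2/\pi_l\le C\rho_+^2.$$
Now
$$H(\pi+\delta)=\mathbb E_\pi\Big[\big(F_a(N)-F_b(N)\big)\prod_{j=1}^k\big(1+\delta_{Y_j}/\pi_{Y_j}\big)\Big].$$
The terms of the expanded product are orthogonal. Those of degree at least two have total squared norm $(1+\chi^2)^k-1-k\chi^2\le C(k\chi^2)^2$. The contribution of degree one is odd in $Z$ and at most $\sqrt k\chi$, so by (3) its mean is $O(\sqrt k\rho_+^2)$. Thus $\mathbb EV=H(\pi)+\tilde O(kq+k\rho^2)$.

This proves the lemma when $\Gamma\le\omega$. It also does so when $\Delta_b\ge\rho$, since (7) then lets the main term absorb $\tilde O(k\rho^2)$.

*Step 3: $\Gamma>\omega$ and $\Delta_b<\rho$.* By Hoeffding's inequality, another class reaches the count of $a$ with negligible probability. So we may replace $H$ by $\mathbb E\operatorname{sign}(N_a-N_b)$. One label affects this sign only if the others have $|N_a-N_b|\le1$, which has probability $O(\sigma)$. Replacing all laws by $\eta(y)$ therefore costs $O(\sqrt kr_+^2)$.

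Put $\mu=\eta_a+\eta_b$ and $t=(\eta_a-\eta_b)/\mu$. The resulting mean is $Q(\mu(y),t(y))$, where $Q(\mu,t)=\mathbb E\psi_M(t)$ with $M\sim\mathrm{Bin}(k,\mu)$. For $\mu\ge1/(2L)$ and $|t|\le\sigma$, (6) gives
$$\partial_tQ\asymp\sqrt k,\qquad |\partial_\mu Q|=k\big|\mathbb E[\psi_{M'+1}(t)-\psi_{M'}(t)]\big|\le C\sqrt k|t|,$$
where $M'\sim\mathrm{Bin}(k-1,\mu)$.

Here $t(y)=O(\rho_+)$ and $\mu(y)-\mu(x)=O(\rho_+)$. Also $t(y)=t(x)+\nabla t(x)\cdot Z+O(\rho_+^2)$, with $t(x)\ge\Delta_b$. Therefore
$$Q(\mu(y),t(y))\ge Q\big(\mu(x),\nabla t(x)\cdot Z\big)+c\sqrt k\Delta_b-C\sqrt k\rho_+^2.$$
The first term on the right is odd in $Z$ and is $O(\sqrt k\rho_+)$. Take expectations and use (3). ∎

### A.3 Proof Of Proposition 3(a)

Consider queries in the cusp with
$$2\le\frac1{x_3}-\log\frac1s\le3,\qquad \nu(x)\le\frac{\zeta(x_3)}2,\qquad |(x_4,\dots,x_d)|\le\frac12.$$
They have mass $\gtrsim s^2$ and satisfy $f(x)\gtrsim s^2$. It suffices to bound $\mathbb P(\bar h(x)=1)$ away from one.

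Below, constants do not depend on $\epsilon$, which is chosen last. Since $\zeta$ is $\epsilon$-Lipschitz and $\zeta(x_3)\le\epsilon s$,
$$8f(x')\le\epsilon^2(s+|x'-x|)^2-\nu(x')^2\qquad(x'\in B_1).\tag{12}$$
The voter lies in $B_2$ with probability $\epsilon^m\le\min(\epsilon,C\epsilon\rho^2)$. By (4), its density on $B_1$ is at most
$$Cm\exp(-cm|y-x|^d).\tag{13}$$
Call the voter *typical* if $y\in B_1$, $|y-x|\le\rho/\theta$ and $\nu(y)\ge\theta\rho$. For a small constant $\theta$, this has probability at least $0.9$.

*Case 1: $ks^4\ge\log^2n$.* Then $k\ge\log^2n$. For a large $C_0$ and then a small $\theta$, Chernoff bounds show that, outside a negligible event, every data point in $B_1$ has the following properties.

- Its $k$ neighbors lie within $C_0r$ of it.
- At most $k/4$ of them lie in $B_1\cap\{\nu\le\theta r\}$.
- At most $8\epsilon s^2k$ of them lie in $B_2$. Indeed, $B_2$ contains at most $2\epsilon n$ points, and these are used only if $k\ge n/2$, in which case $s^2\ge1/2$.

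At least half the neighbors of a typical voter then lie in $B_1\cap\{\nu\ge cs\}$. This follows from the first property if $C_0r\le\theta\rho/2$, and from the other two otherwise.

By (12), the average of $\eta_1-\eta_2$ over all $k$ neighbors is at most $(C\epsilon-c)s^2$, which is at most $-cs^2/2$ for small $\epsilon$. By Hoeffding's inequality, a typical voter has denoised label 1 with negligible probability. Each vote is thus 1 with probability at most $0.1+o(1)$. A winner needs at least $I/3$ votes, so Markov's inequality gives $\mathbb P(\bar h(x)=1)\le0.3+o(1)$.

*Case 2: $ks^4<\log^2n$.* Now $Ks^4\gg1$ implies $q\ll s^4$ and $kq\ll1$. Hence $r_+\ll\rho=s$. Outside a negligible event, each data point in $B_1$ has its neighbors within $r_+$, and $\lesssim k$ data points within $2r_+$.

For $y\in B_1$, let $\bar f(y)$ be the supremum of $f$ on $B(y,r_+)\cap B_1$, and put $G(y)=\psi_k(\bar f(y))$. On $B_2$ put $G=1$. For the classes $(1,2)$, monotonicity gives
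$$V\le\sum_iW_iG(X_i)+\sum_{X_i\in B_1}W_i\big(\xi_i-\mathbb E[\xi_i\mid\mathbf X]\big).$$
Both sums have variance $\lesssim kq$, by Lemma 2 and the argument for (11). The second has mean zero.

Let $g=\min(1,\sqrt k\rho^2)$. For small $\epsilon$, (12) shows that typical voters have $G\le-cg$. On $B_1$ we also have $\bar f(y)\le\epsilon^2(2\rho+|y-x|)^2$, and $\bar f(y)>0$ requires $\nu(y)\le\epsilon(2\rho+|y-x|)+r_+$. Integrating against (13),
$$\mathbb E\max(G(y),0)\le C\min\big\{\epsilon^2\sqrt k\rho^2,\ \epsilon^2+o(1)\big\}+C\epsilon\rho^2\le(C\epsilon+o(1))g.$$
So $\mathbb EG(y)\le-c'g$ for small $\epsilon$. Since $g^2\gg kq$, we obtain $\mathbb P(V<0)\to1$. By (5), $\mathbb P(\bar h(x)=1)\le1/2+o(1)$. ∎

### A.4 Proof Of Proposition 3(b)–(d)

For $\tau=o(1)$, consider queries $x\in B_2$ with
$$z_1\in[\tau/2,\tau],\qquad z_2\in[-1/2,-1/4],\qquad |(z_3,\dots,z_d)|\le1/2.$$
Let $x'$ be the reflection of $x$ in $\{z_1=0\}$. The Bayes labels at $x$ and $x'$ are 1 and 2, and an error at either costs at least $c\tau$. Hence $\mathcal E(\bar h)\ge c\tau^2$ if the two error probabilities have a sum bounded away from zero. This holds in particular if the laws of $\bar h(x)$ and $\bar h(x')$ have total variation distance at most $1/2$.

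*(b) Few labels are consulted.* Outside a negligible event, the prediction at either query uses only data within distance $1/2$ of it. The density is constant on $B_2$. So the local positions relative to the query, together with the subsets $S_j$, have the same law at $x$ and at $x'$.

Given these, the prediction reads $\lesssim\min(K,kI)\asymp1/T_1$ original labels, by Lemma 1. Corresponding labels have Kullback–Leibler divergence $O(\tau^2)$. Take $\tau=\sqrt{T_1}/\log^Cn$ with $C$ large, and apply Pinsker's inequality.

*(c) Few points can vote.* Take $\tau=\rho\sqrt q/\log^dn$. Since $KT_3=k\rho^2q+\rho^2\gg1$ and $r^4\ll T_3$, we have $\phi\ll\tau$. Mark a data point in $B(x,\rho_+)$ if $(X_i-x)_1<-2\tau$. By Lemma 1, all marked points have denoised label 2, outside a negligible event.

Condition on the subsets $S_j$ and the distances $R_i=|X_i-x|$. These determine the indices of the voters. The marks are then independent, with probabilities $1/2-O(\tau/R_i)$. Their squared Hellinger distance from fair coins is at most $C\tau^2\sum_{R_i\le\rho_+}R_i^{-2}$. As $d\ge3$, this has expectation at most $C\tau^2n\rho_+^{d-2}=o(1)$.

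With fair coins, symmetry shows that marked points cast at least half the votes with probability at least $1/2$. Hence $\mathbb P(\bar h(x)\ne1)\ge1/4-o(1)$.

*(d) Few votes are drawn.* Here $qI\ll1$. Take $\tau=\rho/(\sqrt I\log^Cn)$. The data point of distance rank $j$ has the usual bagging weight $w_j=\binom{n-j}{m-1}/\binom nm$ (Biau et al., 2010). For $j\le n/2$,
$$\frac{w_{j+1}}{w_j}=1-\frac{m-1}{n-j}\in[1-2q,1].$$

Consider a data point in $B(x,2\rho_+)$. Its ranks from $x$ and from $x'$ differ by at most the number of points in an annulus about $x$ of width $8\tau$ and radius at most $3\rho_+$. Outside a negligible event, for every such data point, this number is $\lesssim1+n\tau\rho^{d-1}$ and both ranks are at most $n/2$. Its weights at the two queries therefore satisfy
$$|\log(W_i/W_i')|\lesssim q+\tau/\rho.$$
The remaining points have negligible weight at both queries.

Given the data, the two laws of the $I$ voters thus have squared Hellinger distance $\lesssim I(q^2+\tau^2/\rho^2)$. This distance tends to zero when $C$ is large, and so does the total variation distance between the two predictions. ∎
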